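# The minimax rate of compressed communication, and an error feedback mechanism that attains it

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback lets distributed methods converge although their messages are compressed. Tight rates are known for particular schemes, but the number of rounds needed by the best possible scheme has been known only up to constant and logarithmic factors. We determine the optimal rate exactly. Consider $n\ge2$ agents with smooth, strongly convex objectives of condition number $\kappa$, and compressors of relative squared error $\epsilon$. Over all span methods, the minimax contraction factor of the squared distance to the solution is

$$
\rho_\star=\left(\frac{(1+\sqrt\epsilon)\sqrt\kappa-(1-\sqrt\epsilon)}{(1+\sqrt\epsilon)\sqrt\kappa+(1-\sqrt\epsilon)}\right)^2
$$

per round. The lower bound allows unlimited memory, local computation and downlink communication. A new method, discounted error feedback, attains it with at most four gradients per agent and round, and with a single gradient when $\epsilon\ge9/25$. We also find the exact rates for compressed point-to-point downlinks and for unbiased compressors.

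## 1 Introduction

A server and $n$ agents want to solve

$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
$$

where only agent $i$ can access $f_i$. To save bandwidth, each vector sent to the server first passes through a compressor $\mathcal C$. The usual model of sparsifiers, quantizers and low-rank approximations is the following.

**Assumption 1 (Contractive compressor).** For some $\epsilon\in[0,1)$, the possibly random map $\mathcal C$ satisfies $\mathbb E\|u-\mathcal C(u)\|^2\le\epsilon\|u\|^2$ for all $u\in\mathbb R^d$. Its randomness is fresh at each communication step. Simultaneous calls may be arbitrarily correlated.

Compressing gradients directly can destroy convergence, so agents keep a memory that compensates for past errors. Classic error feedback (EF) [3], EF21 [4] and EControl [5] are three such mechanisms.

Berg Thomsen, Taylor and Dieuleveut [1] computed the exact worst-case rates of EF and EF21 for one agent, and ended by asking whether better mechanisms exist. Their sequel [2] treats several agents, and stresses that its bounds are tight only for the methods it studies. To settle the question, one has to optimize over the mechanism itself.

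> **What is the fastest rate that any error compensation mechanism can guarantee, and which mechanism achieves it?**

We answer both questions for smooth, strongly convex problems, for every condition number, compression level and number of agents $n\ge2$.

**Contributions.**

1. We prove that no span method contracts faster than $\rho_\star$ (Theorem 1). One family of quadratics and one deterministic sparsifier defeat all these methods at once.
2. We give a method with closed-form tuning and an explicit Lyapunov function that contracts by $\rho_\star$ (Theorem 2). It needs no similarity between the agents' data.
3. We show that four gradients per round yield the same rate as unlimited local computation. One gradient is enough if $\epsilon\ge9/25$.
4. We determine the exact rate when the link from the server to each agent is also compressed (Theorem 3), and when the compressor is unbiased (Theorem 4).

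**Paper outline.** Section 2 reviews earlier work and fixes the model. Section 3 states the results, Section 4 explains the ideas behind them, and Section 5 lists what remains open. All proofs are in the appendix.

**Notations.** For $0<\mu<L$, $\mathcal F_{\mu,L}$ is the class of $L$-smooth, $\mu$-strongly convex functions. We write $x_\star$ for the minimizer of $f$, and set

$$
\kappa=\frac L\mu,\quad \sigma=\frac1{\sqrt\kappa},\quad q=\frac{1-\sigma}{1+\sigma},\quad \gamma=\frac1{\sqrt{L\mu}},\quad \alpha=\sqrt\epsilon,\quad \chi=\frac{1+\alpha}{1-\alpha}.
$$

For $a\in[0,1)$, let $b_a(\zeta)=(\zeta-a)/(1-a\zeta)$. Then $\rho_\star=r_\star^2$, where

$$
r_\star=\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1}=\frac{q+\alpha}{1+q\alpha},\qquad\text{equivalently}\qquad b_\alpha(r_\star)=q. \tag{1}
$$

## 2 Background

### 2.1 Theoretical results on error compensation

For one agent, optimally tuned EF and EF21 have the same rate, and compressed gradient descent is faster than both [1]. With several agents in $\mathcal F_{\mu,L}$, EF21 keeps its rate, while the other two methods can cycle [2]. All three need a number of rounds linear in $\kappa$.

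Accelerated error compensation was developed in [6, 7]. The closest work to ours is by He, Huang, Chen, Yin and Yuan [8]. They show that zero-respecting methods need $\Omega(\sqrt\kappa/(1-\epsilon))$ rounds per digit of accuracy. Their method NEOLITHIC, which spends several rounds on each gradient, matches this up to logarithmic factors. These bounds do not identify the optimal rate or an optimal method.

Lin, Kostina and Hassibi [9] found the exact contraction factor of a class of quantized gradient descent methods with one worker. Vasin and Gasnikov [10] study gradient methods that see only relatively inexact gradients, with no feedback. They show that a fixed error level rules out the fully accelerated rate.

### 2.2 Exact rates without compression

For a single function, the optimal factor per gradient is $(1-\sigma)^2$. It is attained by the triple momentum method [11], and the matching lower bound is due to Drori and Taylor [12].

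With proximal steps, Peaceman–Rachford splitting contracts by $q^2$ [13]. Its federated form is FedSplit [14], which was combined with error compensation in [15]. Our method starts from the same splitting.

### 2.3 Definitions & Notation

**Assumption 2.** Each $f_i$ belongs to $\mathcal F_{\mu,L}$.

All methods start at $x_0=0$. We measure the size of an instance by

$$
D^2=\|x_\star\|^2+\frac{\gamma^2}{n}\sum_{i=1}^n\|\nabla f_i(x_\star)\|^2 .
$$

**Definition 1 (Span method).** The server and each agent hold a linear subspace of $\mathbb R^d$, initially $\{0\}$. A round has three steps.

1. *Local computation.* Any finite number of times, agent $i$ picks $y$ in its subspace and adds to that subspace $\nabla f_i(y)$, $(\nabla f_i)^{-1}(y)$, or $\operatorname{prox}_{\tau f_i}(y)$ for some $\tau>0$.
2. *Uplink.* Each agent picks $u$ in its subspace. The vector $\mathcal C(u)$ is added to the subspaces of that agent and of the server. This is the only access to $\mathcal C$.
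3. *Downlink.* The server's whole subspace is added to that of every agent.

After $N$ rounds, the server outputs a point $\hat x_N$ of its subspace. All choices may be random and may depend on the entire instance.

Memory, momentum, local steps, line searches and the exchange of scalars are therefore free. The class contains EF, EF21, EControl and their accelerated variants, provided all their uplink vectors are compressed and each compression counts as a round.

It also contains every deterministic rule that commutes with orthogonal maps. Such a rule returns a vector in the span of its inputs, because its output must be fixed by the reflection across that span. Some restriction on the encoders is unavoidable: through a deterministic contractive compressor, the order of magnitude of a single message can transmit an arbitrary integer.

The **minimax risk** is

$$
\mathcal R_N=\inf_{\text{span methods}}\ \sup\ \frac{\mathbb E\|\hat x_N-x_\star\|^2}{D^2}.
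$$

The supremum runs over all dimensions, compressors and functions that satisfy Assumptions 1 and 2 and have $D>0$.

## 3 Main results

### 3.1 Performance of all methods

Table 1 evaluates the exact rates. The optimal method is strictly faster than EF21 for all $\kappa>1$ and all $\epsilon$. The speedup is asymptotic to $\sqrt\kappa$ (Appendix B).

| Setting | Rounds per factor $\mathrm e$, as $\kappa\to\infty$ | Rounds per factor 10 at $\kappa=10^4$, $\epsilon=0.81$ |
|---|---|---|
| EF21, optimally tuned [1, 2] | $\chi\kappa/4$ | about 109,000 |
| **Optimal method (Theorems 1 and 2)** | $\chi\sqrt\kappa/4$ | 1,094 |
| Downlinks also compressed, same $\epsilon$ (Theorem 3) | $(2\chi-1)\sqrt\kappa/4$ | 2,130 |
| Unbiased compressors (Theorem 4) | $\sqrt\kappa/(4(1-\epsilon))$ | 308 |
| No compression | $\sqrt\kappa/4$ | 58 |

*Table 1: Rounds needed to reduce the squared distance to the solution, computed from the closed-form rates.*

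### 3.2 Exact lower bound for all span methods

**Theorem 1.** Let $n\ge2$, $0<\mu<L$, $\epsilon\in[0,1)$ and $N\ge1$. In some dimension $d\le3N+6$, there are quadratics $f_1,\dots,f_n\in\mathcal F_{\mu,L}$ with $D^2=2\|x_\star\|^2>0$, and a deterministic compressor satisfying Assumption 1, on which every span method has

$$
\|\hat x_N-x_\star\|^2\ \ge\ \rho_\star^N\,\|x_\star\|^2 .
$$

The hard compressor is a simple sparsifier. It splits the coordinates into consecutive blocks and keeps the shortest initial run of blocks that carries a fraction $1-\epsilon$ of the squared norm. The proof applies unchanged if an agent may submit many vectors to it simultaneously in each round.

### 3.3 Exact convergence rate and optimal tuning for discounted error feedback

Define

$$
\phi_i(y)=\frac{f_i(y)-\frac\mu2\|y\|^2}{L-\mu},\qquad p_i=\nabla\phi_i,\qquad \beta=\sqrt\kappa-1,\qquad \eta_\star=\frac{1-\rho_\star}{1-q^2}.
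$$

For an integer $H\ge1$, let $w_1,\dots,w_H$ be proportional to $(1-\sigma)^{H-j}$ and sum to one.

> **Algorithm 1: Discounted error feedback (DEF)**
>
> Set $x_0=0$ and $z_0^{(i)}=e_0^{(i)}=0$. For $k=0,1,\dots$:
>
> 1. Agent $i$ sets $s_k^{(i)}=2x_k-z_k^{(i)}$ and $t_k^{(i)}=\mathrm{Local}_i(s_k^{(i)})$.
> 2. It forms $u_k^{(i)}=\rho_\star e_k^{(i)}+\eta_\star(t_k^{(i)}-z_k^{(i)})$ and sends $m_k^{(i)}=\mathcal C(u_k^{(i)})$.
> 3. It updates $e_{k+1}^{(i)}=u_k^{(i)}-m_k^{(i)}$ and $z_{k+1}^{(i)}=z_k^{(i)}+m_k^{(i)}$.
> 4. The server broadcasts $x_{k+1}=x_k+\frac1n\sum_i m_k^{(i)}$.

> **Algorithm 2: $\mathrm{Local}_i(s)$**
>
> 1. Let $y_0$ be the last point of the previous call, or $0$ at the first call.
> 2. For $j=1,\dots,H$, set $y_j=(1-\sigma)\big(y_{j-1}-p_i(y_{j-1})\big)+\frac{\sigma}{1+\sigma}s$.
> 3. Return $qs-2\beta\sum_{j=1}^H w_j\,p_i(y_j)$.

Each call evaluates $H$ new gradients, apart from one extra gradient at the first call. The **proximal variant** of DEF uses $\mathrm{Local}_i(s)=2\operatorname{prox}_{\gamma f_i}(s)-s$ instead.

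Let $z_\star^{(i)}=x_\star-\gamma\nabla f_i(x_\star)$, and put

$$
\Delta_i(y)=\phi_i(y)-\phi_i(x_\star)-\langle p_i(x_\star),y-x_\star\rangle-\tfrac12\|p_i(y)-p_i(x_\star)\|^2 .
$$

Let $W_k^{(i)}=4\beta^2w_H\Delta_i(y_0)$, where $y_0$ is the starting point of agent $i$'s call in round $k$. This quantity is nonnegative by Lemma 2.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and run DEF with $H\ge4/\chi$. The Lyapunov function

$$
\mathcal V_k=\frac1n\sum_{i=1}^n\Big(\|z_k^{(i)}+e_k^{(i)}-z_\star^{(i)}\|^2+\frac q{\sqrt\epsilon}\|e_k^{(i)}\|^2+\eta_\star W_k^{(i)}\Big) \tag{2}
$$

satisfies $\mathbb E\mathcal V_{k+1}\le\rho_\star\,\mathbb E\mathcal V_k$. (The middle term is omitted if $\epsilon=0$.) Consequently,

$$
\mathbb E\|x_N-x_\star\|^2\le\Big(1+\frac{\sqrt\epsilon}q\Big)\rho_\star^N\big(D^2+\kappa\|x_\star\|^2\big).
$$

For the proximal variant, both statements hold without the terms $W_k^{(i)}$ and $\kappa\|x_\star\|^2$.

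Since $\chi\ge1$, the choice $H=4$ is always allowed. The choice $H=1$ is allowed when $\epsilon\ge9/25$, which covers the standard parameter $\epsilon=1-K/d$ of Top-$K$ for all $K\le0.64\,d$. In that range, a round of DEF costs one gradient and one message per agent, like a round of EF21.

Together, the two theorems determine the minimax risk at every horizon, up to a factor independent of $N$ and $n$.

**Corollary 1.** For all $n\ge2$ and $N\ge1$,

$$
\tfrac12\,\rho_\star^N\ \le\ \mathcal R_N\ \le\ \Big(1+\frac{\sqrt\epsilon}{q}\Big)\rho_\star^N .
$$

In particular, $\mathcal R_N^{1/N}\to\rho_\star$. For $\kappa\ge9$, the two bounds are within a factor of six.

### 3.4 Exact rates for compressed downlinks and unbiased compressors

In the **bidirectional model**, step 3 of Definition 1 changes. The server simultaneously picks one vector of its subspace for each agent, and the compressed vector is added to the subspaces at both ends of that link. Each directed link has its own compressor, with parameter $\epsilon$ on uplinks and $\epsilon'$ on downlinks. Define $\alpha'$ and $\chi'$ from $\epsilon'$ as before.

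**Theorem 3.** Let $n\ge2$, and let $r$ be the unique solution in $(\max\{\alpha,\alpha'\},1)$ of

$$
b_\alpha(r)\,b_{\alpha'}(r)=q\,r. \tag{3}
$$

In the bidirectional model, $c\,r^{2N}\le\mathcal R_N\le C\,r^{2N}$ for all $N\ge1$, where $c,C>0$ depend only on $\kappa,\epsilon,\epsilon'$. The upper bound is achieved with $\lceil4/\chi\rceil$ gradients per agent and round.

For large $\kappa$, the slowdown relative to exact communication is $\chi+\chi'-1$. The costs of the two directions therefore add.

We now return to free downlinks. Suppose $\mathcal Q$ is unbiased with $\mathbb E\|\mathcal Q(u)-u\|^2\le\omega\|u\|^2$. Then $\mathcal C=\mathcal Q/(1+\omega)$ satisfies

$$
\mathbb E\,\mathcal C(u)=(1-\epsilon)u,\qquad \mathbb E\|\mathcal C(u)\|^2\le(1-\epsilon)\|u\|^2 \tag{4}
$$

with $\epsilon=\omega/(1+\omega)$, and (4) implies Assumption 1.

**Theorem 4.** Let $n\ge2$, and restrict the supremum in $\mathcal R_N$ to compressors satisfying (4). Then $\frac12\rho_{\mathrm u}^N\le\mathcal R_N\le\rho_{\mathrm u}^N$, where $\rho_{\mathrm u}=\epsilon+(1-\epsilon)q^2$.

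Since $1-\rho_{\mathrm u}=(1+q\sqrt\epsilon)^2(1-\rho_\star)$, this gives the exact price of bias. It also shows that random sparsifiers, which satisfy (4), cannot yield the sharp bound of Theorem 1.

## 4 Methodology

Both bounds express one fact: a compressed link behaves like an exact link whose unit delay $\zeta$ has been replaced by $b_\alpha(\zeta)$. This turns the uncompressed rate equation $r=q$ into (1).

**Upper bound.** We prove one dissipation inequality for a link and one for an agent, and add them.

The link compresses a difference, as in DIANA [16], EF21 [4] and the fixed-point methods of [17]. It also feeds back a discounted error, an idea used in [18]. What makes it optimal is that the discount equals the target rate. As $q\to1$, the discount tends to $1$, the step size tends to $1/\chi$, and the first two terms of (2) take the form of the Lyapunov function found for EF in [1].

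The agent's inequality says that warm-started gradient steps contract as well as an exact reflected proximal step, up to a term that telescopes. It uses the off-by-one inequality of Lessard, Recht and Packard [19], which also underlies [11].

**Lower bound.** Arjevani and Shamir [20] split a chain quadratic between agents so that each round reveals one coordinate. We replace the shift $Z$ along the chain by the orthogonal operator $b_\alpha(Z)$.

An agent's private knowledge is then a single direction with geometrically decaying coordinates. A contractive compressor may discard all of that direction except its leading coordinate. Meanwhile, the coordinates of the solution decay like $r_\star^j$ instead of $q^j$. The facts we use about $b_\alpha$ are classical properties of Blaschke factors [21].

## 5 Conclusion

The question raised in [1] has an exact answer for span methods. There is a mechanism faster than EF and EF21, its rate is $\rho_\star$, and with at least two agents no span method improves on it.

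This is a worst-case statement over the compressor class, in a dimension that grows with $N$. A particular compressor may allow a better rate. So may a scheme outside Definition 1, such as one that randomly rotates vectors before compressing them. Two questions remain open:

- What is the exact rate with one gradient per round when $\epsilon<9/25$? Tuning DEF for $\epsilon=9/25$ guarantees $\big(\frac{4\sqrt\kappa-1}{4\sqrt\kappa+1}\big)^2$.
- What is the exact rate when the server must broadcast the same compressed vector to all agents?

## References

[1] D. Berg Thomsen, A. Taylor, A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

[2] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[3] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

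[4] P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[5] Y. Gao, R. Islamov, S. Stich. EControl: Fast distributed optimization with compression and error control. *ICLR*, 2024.

[6] X. Qian, P. Richtárik, T. Zhang. Error compensated distributed SGD can be accelerated. *NeurIPS*, 2021.

[7] Y. Gao, A. Rodomanov, J. Rack, S. Stich. Accelerated distributed optimization with compression and error feedback. Preprint, 2025.

[8] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.

[9] C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. *IEEE Transactions on Information Theory*, 2022.

[10] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

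[11] B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2018.

[12] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 2022.

[13] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 2017.

[14] R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

[15] S. Khirirat, S. Magnússon, M. Johansson. Eco-FedSplit: Federated learning with error-compensated compression. *ICASSP*, 2022.

[16] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. *Optimization Methods and Software*, 2024.

[17] S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim, M. Takáč. Distributed fixed point methods with compressed iterates. arXiv:1912.09925, 2019.

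[18] J. Wu, W. Huang, J. Huang, T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*, 2018.

[19] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

[20] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[21] S. Garcia, J. Mashreghi, W. Ross. *Introduction to Model Spaces and their Operators*. Cambridge University Press, 2016.

[22] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Organization of the appendix

Appendix A proves the two dissipation inequalities. Appendix B compares the rates. Appendix C builds the hard instance and proves Theorems 1–4.

## A Dissipation inequalities

### A.1 Inequality for a compressed link

**Lemma 1.** Let $\mathcal C$ satisfy Assumption 1 and let $r\in(\alpha,1)$. Set $\rho=r^2$, $\theta=b_\alpha(r)\in(0,1)$ and $\eta=(1-\rho)/(1-\theta^2)$. Given a state $(z,e)$ and an input $t$, define

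$$
u=\rho e+\eta(t-z),\qquad z^+=z+\mathcal C(u),\qquad e^+=u-\mathcal C(u). \tag{5}
$$

Fix any target $z_\star$, and let $U(z,e)=\|z+e-z_\star\|^2+\frac\theta\alpha\|e\|^2$. If $\alpha=0$, take $e=0$ and omit the last term. Then

$$
\mathbb E\,U(z^+,e^+)\le\rho\,U(z,e)+\eta\big(\|t-z_\star\|^2-\theta^2\|z-z_\star\|^2\big), \tag{6}
$$

$$
\|z-z_\star\|^2\le(1+\alpha/\theta)\,U(z,e). \tag{7}
$$

*Proof.* Translate so that $z_\star=0$. If $\alpha=0$, then $\theta=r$, $\eta=1$, $z^+=t$ and $e^+=0$, so both claims are equalities.

Let $\alpha>0$. Inverting $b_\alpha$ gives

$$
r=\frac{\theta+\alpha}{1+\alpha\theta},\qquad \eta=\frac{1-\alpha^2}{(1+\alpha\theta)^2},\qquad 1-\alpha r=(1+\alpha\theta)\eta. \tag{8}
$$

Since $z^++e^+=z+u$ and $\mathbb E\|e^+\|^2\le\alpha^2\|u\|^2$,

$$
\mathbb E\,U(z^+,e^+)\le\|z\|^2+2\langle z,u\rangle+(1+\alpha\theta)\|u\|^2 .
$$

Write $t=z+(t-z)$ and use $\rho+\eta(1-\theta^2)=1$. The right side of (6) then equals

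$$
\|z\|^2+2\langle z,u\rangle+\rho\,\frac{\theta+\alpha}{\alpha}\|e\|^2+\eta\|t-z\|^2 .
$$

By convexity of the squared norm,

$$
\|u\|^2\le\frac{\rho^2}{\alpha r}\|e\|^2+\frac{\eta^2}{1-\alpha r}\|t-z\|^2 .
$$

Multiplying by $1+\alpha\theta$ and using (8) gives

$$
(1+\alpha\theta)\|u\|^2\le\rho\,\frac{\theta+\alpha}\alpha\|e\|^2+\eta\|t-z\|^2,
$$

which proves (6). Finally, (7) is Young's inequality $\|z\|^2\le(1+\alpha/\theta)\|z+e\|^2+(1+\theta/\alpha)\|e\|^2$. ∎

### A.2 Inequality for an agent

Let $s_\star^{(i)}=x_\star+\gamma\nabla f_i(x_\star)$.

**Lemma 2.** We have $0\le\Delta_i(y)\le\frac14\|y-x_\star\|^2$ for all $y$. For any $s$ and $y_0$, the output $t$ of Algorithm 2 satisfies

$$
\|t-z_\star^{(i)}\|^2\le q^2\|s-s_\star^{(i)}\|^2-4\beta^2w_H\big(\Delta_i(y_H)-(1-\sigma)^H\Delta_i(y_0)\big). \tag{9}
$$

In the proximal variant, $\|t-z_\star^{(i)}\|\le q\|s-s_\star^{(i)}\|$.

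*Proof.* The function $\phi_i$ is convex and $1$-smooth. By [22, Theorem 2.1.5],

$$
\phi_i(y')\ge\phi_i(y)+\langle p_i(y),y'-y\rangle+\tfrac12\|p_i(y')-p_i(y)\|^2\quad\text{for all }y,y'.
$$

Put $\tilde p(y)=p_i(y)-p_i(x_\star)$ and $\tilde v(y)=y-x_\star-\tilde p(y)$. Expanding the squares, this inequality becomes

$$
\Delta_i(y)-\Delta_i(y')\le\langle\tilde p(y),\tilde v(y)-\tilde v(y')\rangle. \tag{10}
$$

The functions $\Delta_i,\tilde p,\tilde v$ vanish at $x_\star$. Taking $y=x_\star$ gives $\Delta_i\ge0$. Taking $y'=x_\star$ gives

$$
\Delta_i(y)\le\langle\tilde p(y),\tilde v(y)\rangle\le\tfrac14\|\tilde p(y)+\tilde v(y)\|^2=\tfrac14\|y-x_\star\|^2 .
$$

Next, we have $\gamma\nabla f_i(y)=\sigma y+\frac{1-\sigma^2}{\sigma}p_i(y)$ and $\frac{\sigma}{1+\sigma}=\frac q\beta$. For any $y$, the vector $s_y=y+\gamma\nabla f_i(y)$ therefore satisfies

$$
y=(1-\sigma)(y-p_i(y))+\frac q\beta s_y,\qquad y-\gamma\nabla f_i(y)=qs_y-2\beta p_i(y). \tag{11}
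$$

Write $\tilde s=s-s_\star^{(i)}$, $\tilde p_j=\tilde p(y_j)$, $\tilde v_j=\tilde v(y_j)$ and $t_j=qs-2\beta p_i(y_j)$. Subtracting (11) at $y=x_\star$ from the definitions of $y_j$ and $t_j$ gives

$$
\tilde v_j-(1-\sigma)\tilde v_{j-1}=\frac q\beta\tilde s-\tilde p_j,\qquad t_j-z_\star^{(i)}=q\tilde s-2\beta\tilde p_j .
$$

It follows that

$$
\begin{aligned}
q^2\|\tilde s\|^2-\|t_j-z_\star^{(i)}\|^2
&=4\beta^2\big\langle\tilde p_j,\ \sigma\tilde v_j+(1-\sigma)(\tilde v_j-\tilde v_{j-1})\big\rangle\\
&\ge4\beta^2\big(\Delta_i(y_j)-(1-\sigma)\Delta_i(y_{j-1})\big).
\end{aligned} \tag{12}
$$

The last step uses (10) for the pairs $(y_j,x_\star)$ and $(y_j,y_{j-1})$. Sum (12) with weights $w_j=w_H(1-\sigma)^{H-j}$. The right side telescopes, and Jensen's inequality for $t=\sum_jw_jt_j$ gives (9).

For the proximal variant, let $y=\operatorname{prox}_{\gamma f_i}(s)$, so that $s=s_y$. By (11), the start $y_0=y$ yields $y_1=y$ and $t_1=2y-s$. The right side of (12) is then nonnegative, which recovers the bound of [13]. ∎

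## B Rate comparison

Let $q_1=(\kappa-1)/(\kappa+1)$. The optimal rate of EF21 in [1, 2] can be written as $r_1^2$, where $r_1\in(0,1)$ solves $r_1^2-(1-\alpha)q_1r_1-\alpha=0$. Hence

$$
b_\alpha(r_1)-q_1=\frac{r_1-\alpha}{1-\alpha r_1}-\frac{r_1^2-\alpha}{(1-\alpha)r_1}=\frac{\alpha(1-r_1)^2(1+r_1)}{(1-\alpha)r_1(1-\alpha r_1)}\ge0 .
$$

Since $q_1>q$ and $b_\alpha$ is increasing, $r_1>r_\star$.

Now fix the compression levels and let $\kappa\to\infty$. Then $1-q\sim2/\sqrt\kappa$ and $1-q_1\sim2/\kappa$. The derivative of $b_\alpha$ at $1$ is $\chi$. Linearizing the equation for $r_1$, together with (1) and (3), gives

$$
1-r_1^2\sim\frac4{\chi\kappa},\qquad 1-r_\star^2\sim\frac4{\chi\sqrt\kappa},\qquad 1-r^2\sim\frac4{(\chi+\chi'-1)\sqrt\kappa}.
$$

Finally, $1-\rho_{\mathrm u}=(1-\epsilon)(1-q^2)\sim4(1-\epsilon)/\sqrt\kappa$. These are the asymptotics in Table 1.

## C Missing proofs

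### C.1 Proof of Theorem 2

By induction, $x_k=\frac1n\sum_iz_k^{(i)}$. Since $\sum_i\nabla f_i(x_\star)=0$, we also have $x_\star=\frac1n\sum_iz_\star^{(i)}$ and $s_\star^{(i)}=2x_\star-z_\star^{(i)}$. The map $(z^{(i)})_i\mapsto(2\bar z-z^{(i)})_i$, where $\bar z$ is the mean, is an orthogonal reflection. Therefore

$$
\sum_i\|s_k^{(i)}-s_\star^{(i)}\|^2=\sum_i\|z_k^{(i)}-z_\star^{(i)}\|^2. \tag{13}
$$

By Bernoulli's inequality and $H\ge4/\chi$,

$$
\rho_\star=\Big(\frac{1-\sigma/\chi}{1+\sigma/\chi}\Big)^2\ge(1-\sigma/\chi)^4\ge(1-\sigma)^{4/\chi}\ge(1-\sigma)^H .
$$

Lemma 2 thus gives

$$
\|t_k^{(i)}-z_\star^{(i)}\|^2+W_{k+1}^{(i)}\le q^2\|s_k^{(i)}-s_\star^{(i)}\|^2+\rho_\star W_k^{(i)}. \tag{14}
$$

Steps 2 and 3 of DEF are the update (5) with $r=r_\star$, for which $\theta=q$ and $\eta=\eta_\star$. Apply (6) to each agent, conditionally on the past and with target $z_\star^{(i)}$. Add $\eta_\star$ times (14) and average over $i$. By (13), the terms outside $\mathcal V_k$ and $\mathcal V_{k+1}$ cancel, so $\mathbb E\mathcal V_{k+1}\le\rho_\star\mathbb E\mathcal V_k$.

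Jensen's inequality and (7) give $\|x_N-x_\star\|^2\le(1+\alpha/q)\mathcal V_N$. Initially, $\frac1n\sum_i\|z_\star^{(i)}\|^2=D^2$ and $W_0^{(i)}\le\beta^2\|x_\star\|^2\le\kappa\|x_\star\|^2$. Since $\eta_\star\le1$, the stated bound follows.

In the proximal variant, (14) holds with $W\equiv0$, and the same proof applies. ∎

### C.2 The hard instance

**Sequences.** Let $\ell^2$ be the space of real square-summable sequences indexed by $\mathbb Z$. Let $(\delta_j)$ be its standard basis and $Z\delta_j=\delta_{j+1}$ the shift. Let $G_k$ be the subspace of sequences that vanish at every index $j\ge k$.

For $a\in[0,1)$, define $B_a=b_a(Z)$ by its power series. It is orthogonal, because $|b_a|=1$ on the unit circle. These operators and their transposes all commute, and $B_0=Z$.

For closed subspaces, write $M\prec_aM'$ if $\operatorname{dist}(y,M')\le a\|y\|$ for every $y\in M$. This relation is preserved by orthogonal maps and by orthogonal direct sums.

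**Lemma 3.** Let $a\in[0,1)$ and $r\in(0,1)$.

1. $G_k$ is a subspace of codimension one in $B_aG_k$, and $B_aG_k\prec_aG_{k+1}$.
2. If $y\in\ell^2$ has $y_j=r^j$ for all $j\ge0$, then $(B_a^\top y)_j=b_a(r)r^j$ for all $j\ge0$.

*Proof.* By shifting, assume $k=0$. Identify $G_0^\perp$ with the Hardy space of power series $g(\zeta)=\sum_{j\ge0}g_j\zeta^j$. There $B_a$ is multiplication by $b_a$, and its range is $\{g:g(a)=0\}$.

We have $g(a)=\langle g,\pi\rangle$ for $\pi=\sum_{j\ge0}a^j\delta_j$. Taking orthogonal complements in $\ell^2$ gives $B_aG_0=G_0\oplus\mathbb R\pi$. Since $\operatorname{dist}(\pi,G_1)=a\|\pi\|$, the first claim follows.

The second claim follows from $B_a^\top=b_a(Z^\top)$ and $(Z^\top y)_j=y_{j+1}$. ∎

**Objectives.** We work in $\ell^2\otimes\mathbb R^3$, the space of matrices with three columns in $\ell^2$, with the Frobenius norm and $y\otimes\mathbf a=y\mathbf a^\top$. Set

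$$
\mathbf o=(1,0,0),\quad \mathbf w_i=\Big(0,\cos\frac{2\pi i}n,\sin\frac{2\pi i}n\Big),\quad \mathbf a_i=\frac{\mathbf o+\mathbf w_i}{\sqrt2},\quad \mathbf c_i=\frac{\mathbf o-\mathbf w_i}{\sqrt2}.
$$

The vectors $\mathbf a_i,\mathbf c_i$ are orthonormal, and $\sum_i\mathbf w_i=0$ because $n\ge2$. For subspaces $M,M'$ of $\ell^2$, write

$$
[M,M']_i=M\otimes\mathbf a_i+M'\otimes\mathbf a_i^\perp .
$$

Given an orthogonal operator $S$ on $\ell^2$ and a nonzero $\xi\in\ell^2$, let $X_\star=\xi\otimes\mathbf o$ and $\Lambda=(\sqrt L+\sqrt\mu)^2/4$. Define

$$
R_iX=(SX\mathbf c_i)\otimes\mathbf a_i+(S^\top X\mathbf a_i)\otimes\mathbf c_i,\qquad A_i=\Lambda\big((1+q^2)I-2qR_i\big),
$$

$$
f_i(X)=\tfrac12\langle X-X_\star,A_i(X-X_\star)\rangle-\sqrt{L\mu}\,\langle\xi\otimes\mathbf w_i,X\rangle .
$$

**Lemma 4.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Their average is minimized at $X_\star$, and $D^2=2\|X_\star\|^2$. If a closed subspace $E$ contains $g:=S^\top\xi-q\xi$, then $\nabla f_i$ maps $[SE,E]_i$ into itself.

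*Proof.* The operator $R_i$ is self-adjoint, and $\|R_iX\|^2=\|X\mathbf c_i\|^2+\|X\mathbf a_i\|^2\le\|X\|^2$. The spectrum of $A_i$ therefore lies in $[\Lambda(1-q)^2,\Lambda(1+q)^2]=[\mu,L]$.

The gradients $\nabla f_i(X_\star)=-\sqrt{L\mu}\,\xi\otimes\mathbf w_i$ sum to zero and have norm $\|X_\star\|/\gamma$. This gives the minimizer and the value of $D$.

If $X\in[SE,E]_i$, then $X\mathbf a_i\in SE$ and $X\mathbf c_i\in E$, so $R_iX\in[SE,E]_i$. It remains to check the constant term of $\nabla f_i$. Using $\sqrt{L\mu}=\Lambda(1-q^2)$,

$$
\begin{aligned}
-\nabla f_i(0)&=\sqrt2\,\Lambda\big((\xi-qS\xi)\otimes\mathbf a_i+(q^2\xi-qS^\top\xi)\otimes\mathbf c_i\big)\\
&=\sqrt2\,\Lambda\big(Sg\otimes\mathbf a_i-q\,g\otimes\mathbf c_i\big),
\end{aligned}
$$

which lies in $[SE,E]_i$. ∎

**Reduction to finite dimension.** Choose closed subspaces $M_0\subset M_1$ of $\ell^2$, with $M_0$ of finite codimension in $M_1$ and $\xi\perp M_0$. Let

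$$
\mathcal K=(M_1+\mathbb R\xi)\cap M_0^\perp,\qquad \mathcal X=\mathcal K\otimes\mathbb R^3 .
$$

Our instance is the restriction of the $f_i$ to the finite-dimensional space $\mathcal X$. Since $\xi\in\mathcal K$, the restriction changes neither the minimizer nor $D$.

Any subspace $M$ between $M_0$ and $M_1$ splits as $M_0\oplus(M\cap\mathcal K)$. Hence the projection onto $\mathcal K$ preserves $M$, and the projection onto $M$ preserves $\mathcal K$. Every subspace of $\ell^2$ used below for the agents, the server or the compressors lies between $M_0$ and $M_1$.

The restricted gradient is the projection of the full gradient onto $\mathcal X$. Under the hypothesis of Lemma 4, it therefore preserves $[SE,E]_i\cap\mathcal X$. The maps $\nabla f_i$ and $I+\tau\nabla f_i$ are affine and injective on this finite-dimensional space, so their inverses preserve it too. We conclude:

$$
\text{if }S^\top\xi-q\xi\in E,\text{ then local computation never takes agent }i\text{ out of }[SE,E]_i. \tag{15}
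$$

**Compressors.** Let $\mathcal U_0\subset\dots\subset\mathcal U_{N-1}$ be closed subspaces whose orthogonal projections preserve $\mathcal X$. Their *prefix compressor of level $a$* projects $X\in\mathcal X$ onto the first $\mathcal U_j$ with $\operatorname{dist}(X,\mathcal U_j)\le a\|X\|$, and returns $X$ if there is none.

This is a fixed deterministic map on $\mathcal X$ that satisfies Assumption 1 with parameter $a^2$. If $\mathcal M\prec_a\mathcal U_k$, it sends every vector of $\mathcal M\cap\mathcal X$ into $\mathcal U_k$.

### C.3 Proof of Theorem 1

Take

$$
S=B_\alpha,\qquad \xi=\sum_{j\ge0}r_\star^j\delta_j,\qquad F_k=B_\alpha G_k,\qquad M_0=G_0,\qquad M_1=F_N .
$$

Then $\dim\mathcal X\le3(N+2)$. By Lemma 3 and (1), $S^\top\xi-q\xi\in G_0$. So (15) applies with $E=G_k$ for $0\le k\le N$. Let $\mathcal C$ be the prefix compressor of level $\alpha$ for the subspaces $\mathcal U_k=G_{k+1}\otimes\mathbb R^3$.

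We claim that after $k$ rounds, the server's subspace lies in $G_k\otimes\mathbb R^3$ and agent $i$'s subspace lies in $[F_k,G_k]_i$. This holds for $k=0$. Suppose it holds for some $k<N$.

- By (15), local computation keeps agent $i$ in $[F_k,G_k]_i$.
- By Lemma 3, $[F_k,G_k]_i\prec_\alpha G_{k+1}\otimes\mathbb R^3$. Every message therefore lies in $G_{k+1}\otimes\mathbb R^3$, and so does the server's new subspace.
- Since $G_{k+1}\subset F_{k+1}$, this space is contained in $[F_{k+1},G_{k+1}]_i$. The claim therefore holds after the downlink.

The output thus lies in $G_N\otimes\mathbb R^3$. Its squared distance to $X_\star$ is at least

$$
\sum_{j\ge N}r_\star^{2j}=\rho_\star^N\|X_\star\|^2 .\qquad∎
$$

Corollary 1 follows from this bound and from Theorem 2, since the proximal variant of DEF is a span method.

### C.4 Proof of Theorem 3

On $(\max\{\alpha,\alpha'\},1)$, the function

$$
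\frac{b_\alpha(r)b_{\alpha'}(r)}{r}=b_\alpha(r)\,\frac{1-\alpha'/r}{1-\alpha'r}
$$

increases strictly from $0$ to $1$, so (3) has a unique solution. Put $\rho=r^2$, $\theta=b_\alpha(r)$ and $\theta'=b_{\alpha'}(r)$. Since $\theta'\le r$, we have $\theta\ge q$, and hence $\rho\ge\rho_\star$.

**Upper bound.** Run (5) on every link with this value of $r$. The uplink of agent $i$ has state $(z^{(i)},e^{(i)})$ and parameters $\theta,\eta$. Its downlink has state $(s^{(i)},e'^{(i)})$ and parameters $\theta',\eta'$. All states start at zero, and both ends of a link know the first component of its state.

In round $k$, agent $i$ feeds $t_k^{(i)}=\mathrm{Local}_i(s_k^{(i)})$ to its uplink, which produces $z_{k+1}^{(i)}$. The server then feeds $2\bar z_{k+1}-z_{k+1}^{(i)}$ to the downlink, which produces $s_{k+1}^{(i)}$. The output is the mean $\bar s_N$.

Let $U_k$ and $U_k'$ be the link potentials of Lemma 1, with targets $z_\star^{(i)}$ and $s_\star^{(i)}$. Let $P_k$, $Q_k$ and $T_k$ be the squared errors $\|z_k^{(i)}-z_\star^{(i)}\|^2$, $\|s_k^{(i)}-s_\star^{(i)}\|^2$ and $\|t_k^{(i)}-z_\star^{(i)}\|^2$. All of these, and $W_k$, are averaged over $i$ and taken in expectation. Inequalities (14) and (6), and the orthogonality of the reflection, give

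$$
\begin{aligned}
W_{k+1}&\le\rho W_k+q^2Q_k-T_k,\\
U_{k+1}/\eta&\le\rho U_k/\eta+T_k-\theta^2P_k,\\
U'_{k+1}/\eta'&\le\rho U'_k/\eta'+P_{k+1}-\theta'^2Q_k .
\end{aligned}
$$

Let $\lambda=\theta^2/\rho$, so that $\lambda\theta'^2=q^2$ by (3). Adding the three inequalities with weights $1,1,\lambda$ shows that

$$
V_k:=W_k+\big(U_k/\eta-\lambda P_k\big)+\lambda U'_k/\eta'
$$

satisfies $V_{k+1}\le\rho V_k$. By (7) and (8),

$$
\eta\lambda P_k\le\frac{(1-\alpha^2)\theta}{\theta+\alpha}\,U_k\le U_k,
$$

so $V_k\ge\lambda U_k'/\eta'$. The mean of the $s_\star^{(i)}$ is $x_\star$, and therefore

$$
\mathbb E\|\bar s_N-x_\star\|^2\le Q_N\le\Big(1+\frac{\alpha'}{\theta'}\Big)\frac{\eta'}{\lambda}\,\rho^NV_0 .
$$

Finally, $V_0\le(\kappa+1/\eta+\lambda/\eta')D^2$.

**Lower bound.** Let $y=\sum_{j\ge0}r^j\delta_j$, and take

$$
S=B_\alpha B_{\alpha'}Z^\top,\qquad \xi=B_{\alpha'}^\top y,\qquad F_k=B_\alpha G_k,\qquad E_k=B_{\alpha'}^\top G_{k+1}.
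$$

Then $SE_k=F_k$. Lemma 3, and its image under $B_{\alpha'}^\top$, give

$$
G_k\subset F_k\prec_\alpha G_{k+1},\qquad E_k\subset G_{k+1}\prec_{\alpha'}E_{k+1}, \tag{16}
$$

where both inclusions have codimension one. Since $y\perp G_0$, we have $\xi\perp E_{-1}$. We may thus take $M_0=E_{-1}$ and $M_1=F_{N+1}$.

By Lemma 3 and (3), $B_\alpha^\top B_{\alpha'}^\top y-qZ^\top y\in G_0$. Applying $B_{\alpha'}^\top Z$ gives $S^\top\xi-q\xi\in E_0$. So (15) applies with $E=E_k$ for $0\le k\le N$.

On the uplink of agent $i$, use the prefix compressor of level $\alpha$ for the subspaces $[G_{k+1},E_k]_i$. On its downlink, use the one of level $\alpha'$ for the subspaces $[G_{k+1},E_{k+1}]_i$.

We claim that after $k$ rounds, the server's subspace lies in $G_{k+1}\otimes\mathbb R^3$ and agent $i$'s subspace lies in $[F_k,E_k]_i$. This holds for $k=0$, and the induction step follows from (15) and (16):

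- Local computation keeps agent $i$ in $[F_k,E_k]_i$.
- Its uplink message lies in $[G_{k+1},E_k]_i$, so the server stays in $G_{k+1}\otimes\mathbb R^3$.
- Its downlink message then lies in $[G_{k+1},E_{k+1}]_i$.
- Both messages belong to $[F_{k+1},E_{k+1}]_i$ and to $G_{k+2}\otimes\mathbb R^3$.

The output therefore lies in $G_{N+1}\otimes\mathbb R^3$. We have $\xi_j=\theta'r^j$ for $j\ge0$, and $\|\xi\|=\|y\|$. The squared error is thus at least $\theta'^2r^{2N+2}\|\xi\|^2=\frac12\theta'^2r^{2N+2}D^2$. ∎

### C.5 Proof of Theorem 4

**Upper bound.** In the proximal variant of DEF, drop the error term and send $m_k^{(i)}=\mathcal C(t_k^{(i)}-z_k^{(i)})$. This is the difference compression of [16, 17]. Omitting indices, (4) gives

$$
\begin{aligned}
\mathbb E\|z^+-z_\star\|^2&\le\|z-z_\star\|^2+(1-\epsilon)\big(2\langle z-z_\star,t-z\rangle+\|t-z\|^2\big)\\
&=\epsilon\|z-z_\star\|^2+(1-\epsilon)\|t-z_\star\|^2 .
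\end{aligned}
$$

By Lemma 2 and (13), $\frac1n\sum_i\mathbb E\|z_k^{(i)}-z_\star^{(i)}\|^2$ contracts by $\rho_{\mathrm u}$ in each round. It starts at $D^2$ and bounds $\mathbb E\|x_k-x_\star\|^2$.

**Lower bound.** Use the objectives of Section C.3 built with $\alpha=0$, so that $\xi_j=q^j$ for $j\ge0$ and $F_k=G_{k+1}$. As in [8], let the agents share the compressor's randomness. In each round, all compressors are the identity with probability $1-\epsilon$, and zero otherwise. This satisfies (4).

The induction of Section C.3 advances only in rounds where the compressor is the identity. Their number $J$ is binomial with parameters $N$ and $1-\epsilon$, and the output lies in $G_J\otimes\mathbb R^3$. Hence

$$
\mathbb E\|\hat x_N-X_\star\|^2\ge\mathbb E\big[q^{2J}\big]\,\|X_\star\|^2=\tfrac12\,\rho_{\mathrm u}^N D^2 .\qquad∎
$$
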